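# Adaptive estimation for an ergodic diffusion with serially dependent observation noise: sharp sampling conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic diffusion is observed $n$ times at step $h$ through additive noise. For i.i.d. noise and $nh^{3/2}\to0$, Nakakita and Uchida proved joint asymptotic normality of estimators of the noise variance and of the diffusion and drift parameters. We let the noise be a linear process, with unknown filter and unknown innovation law, whose dependence at lag $j$ is $O(j^{-\rho})$ for some $\rho>1/2$. Our drift estimator is efficient if $nh^{2\rho+1}\to0$. Our noise variance estimator is equivalent to the empirical variance of the unobserved noise if $nh^{4\rho/3}\to0$. All three estimators are jointly asymptotically normal, at the rates of the i.i.d. case, if $nh^{\rho-1/2}\to0$. Each condition is necessary for its conclusion to hold uniformly over the noise class. For i.i.d. noise we need only $nh^k\to0$ for some $k$, and two of the three asymptotic variances become strictly smaller.

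## 1 Introduction

Let $X$ be an ergodic diffusion in $\mathbf R^d$ that solves
$$
dX_t=b(X_t,\beta)\,dt+a(X_t,\alpha)\,dw_t .\tag{1}
$$
Here $w$ is a standard Wiener process of any finite dimension, independent of $X_0$. The parameter $\theta=(\alpha,\beta)$ lies in a compact convex set $\Theta=\Theta_1\times\Theta_2\subset\mathbf R^{m_1}\times\mathbf R^{m_2}$. The data are
$$
Y_i=X_{ih}+\varepsilon_i,\qquad \varepsilon_i=\sum_{t\in\mathbf Z}A_t\,\xi_{i-t},\qquad i=0,\dots,n,\tag{2}
$$
where $h=h_n\to0$ and $T=nh\to\infty$. The innovations $\xi_i$ are i.i.d. Neither their law nor the matrices $A_t$ are known. We assume that the dependence at lag $j$ is $O(j^{-\rho})$, in the sense of (A4) below. The aim is to estimate $\Lambda=\operatorname{Var}\varepsilon_0$, $\alpha$ and $\beta$.

For i.i.d. noise, this problem was studied by Favetto [7, 8] and by Nakakita and Uchida [17]. Theorem 3.1.3 of [17] gives joint asymptotic normality of estimators of $(\Lambda,\alpha,\beta)$. With the tuning that gives the fastest rates, these are $\sqrt n$, $(n\sqrt h)^{1/2}$ and $\sqrt T$, and the theorem requires $nh^{3/2}\to0$. The later paper [18] makes the drift estimator efficient. Convergence of moments, Bayes-type estimators and hybrid estimators are treated in [19, 12].

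All these papers assume independent noise, and their estimators rely on it. If the noise is serially correlated, the estimator $(2n)^{-1}\sum(Y_{i+1}-Y_i)^{\otimes2}$ of $\Lambda$ is biased by the lag-one covariance. The variance of a local mean is also no longer determined by $\Lambda$.

Dependent noise has been studied extensively on a fixed time interval; see [11, 15, 22, 6]. There the drift cannot be estimated and $h$ is tied to $n$. When $T\to\infty$, the statistical error decreases at a given $h$ while the bias caused by the dependence does not. The relation between $n$, $h$ and $\rho$ therefore decides what is possible. We determine it for each of the three parameters.

| Conclusion | Necessary and sufficient condition |
|---|---|
| $\beta$ is estimated as well as from a continuous record of $X$ | $(\mathrm B_\beta)$: $nh^{2\rho+1}\to0$ |
| $\Lambda$ is estimated as well as by $n^{-1}\sum\varepsilon_i^{\otimes2}$ | $(\mathrm B_\Lambda)$: $nh^{4\rho/3}\to0$ |
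| $\alpha$ is estimated at rate $(n\sqrt h)^{1/2}$, with a normal limit jointly with the other two | $(\mathrm B_\alpha)$: $nh^{\rho-1/2}\to0$ |

Each condition implies those above it. The conclusions are locally uniform in $\theta$ and in the noise. Sufficiency is proved for the nonlinear multidimensional model (1), and necessity holds already for the Ornstein–Uhlenbeck process. We also find the optimal rate for $\alpha$ when $(\mathrm B_\beta)$ holds but $(\mathrm B_\alpha)$ fails.

The construction uses several known ideas.

- The weights for $\alpha$ come from the Gaussian information calculations in [9, 3, 20]. In dimension one they give the optimal realised kernel of [1].
- A kernel with a shrinking flat top is used against dependent noise in [22], and lagged variograms in [15].
- Centring by exact conditional moments goes back to [2]. It replaces higher-order expansions such as those of [13].
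- The latent state at the start of each block is treated as a nuisance parameter and removed by higher-order orthogonalisation, as in [23, 16, 4, 5].

Here the orthogonalisation is built from products of separated local means, so it needs no knowledge of the law of the noise.

Section 2 introduces the local means and the assumptions, and Section 3 states the results. Section 4 works out an example, and Section 5 concludes. The proofs are in Section 6.

## 2 Local means, notations and assumptions

### 2.1 Local means

Fix $\rho>1/2$ and set
$$
q=\lceil h^{-1/2}\rceil,\quad p=\max\big\{q,\lceil (n/h^2)^{1/(2\rho+3)}\rceil\big\},\quad \delta=ph,\quad \ell=p\lceil\delta^{-1/4}\rceil,\quad \Delta=\ell h .
$$
Under $(\mathrm B_\beta)$ we have $\delta\to0$ and $\Delta\sim\delta^{3/4}$. We also set
$$
N=\lceil8\rho\rceil+3,\qquad R=\lceil\log(1/\delta)\rceil,\qquad \kappa=\Big(\frac n{h^2p^{2\rho+3}}\Big)^{1/2}\le1,\qquad \eta=\kappa^{1/(2\rho)},
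$$
$$
r_n=\sqrt{p/n}\ \asymp\ \max\big\{(n\sqrt h)^{-1/2},\ (n^{\rho+1}h)^{-1/(2\rho+3)}\big\}.
$$

The $j$-th block is $I_j=\{j\ell+1,\dots,(j+1)\ell\}$. Sums over blocks run from $j=1$ to $k_n=\lfloor n/\ell\rfloor-1$. Each block has the local means
$$
Z_j=\frac1q\sum_{i=0}^{q-1}Y_{j\ell-i},\qquad V_{j,k}=\frac1p\sum_{i=(2k-1)p+1}^{2kp}Y_{j\ell+i},\quad k=1,\dots,N .
$$
All of them approximate $X_{j\Delta}$, and their windows are at least $p$ observations apart.

### 2.2 Notations and assumptions

1. $M^\top$ is the transpose of $M$, $M^{\otimes2}=MM^\top$, $M^{\cdot,l}$ is the $l$-th column and $\|M\|$ is the Euclidean norm. We put $c=a^{\otimes2}$ and $\nabla Y_i=Y_i-Y_{i-1}$.
2. $C$ is a constant that does not depend on $n$ or on time indices.
3. $\mathcal S$ is a fixed compact convex set of positive definite $d\times d$ matrices with nonempty interior, and $\mathcal Z=\Theta\times\mathcal S$.
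4. The dependence of the noise is measured by
$$\gamma(j)=\sum_l\sum_{t\in\mathbf Z}\|A_t^{\cdot,l}\|\,\|A_{t+j}^{\cdot,l}\|\ \ge\ \|\operatorname{Cov}(\varepsilon_0,\varepsilon_j)\|.$$

To express uniformity, we let the true parameter $\theta_n=(\alpha_n,\beta_n)$, the law of $X_0$ and the filter $(A_t)$ depend on $n$, and we write $\Lambda_n=\operatorname{Var}\varepsilon_0$. A fixed model is a special case.

- **(A1)** The functions $a$ and $b$ are $C^\infty$ in $(x,\theta)$, and $\partial_xa$, $\partial_xb$ are bounded. All derivatives have polynomial growth in $x$, uniformly in $\theta$. Moreover $\inf_{x,\alpha}\det c(x,\alpha)>0$.
- **(A2)** $\theta_n\to\theta^\star\in\operatorname{Int}\Theta$, and the diffusion with parameter $\theta^\star$ has a unique invariant probability $\nu$.
- **(A3)** $\sup_{n,t}\mathbf E\|X_t\|^k<\infty$ for every $k$.
- **(A4)** The $\xi_i$ are i.i.d. with a fixed law and are independent of $(X_0,w)$. Their components are independent and centred, with unit variance and all moments. For a constant $L$, we have $\gamma(j)\le L(1+|j|)^{-\rho}$ for all $j$ and $n$.
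- **(A5)** $c(\cdot,\alpha)=c(\cdot,\alpha^\star)$ $\nu$-a.e. only if $\alpha=\alpha^\star$, and the functions $\partial_{\alpha^l}c(\cdot,\alpha^\star)$ are linearly independent in $L^2(\nu)$. The same holds for $b$ and $\beta$.
- **(A6)** $\sum_t\|A_t-A_t^\star\|\to0$ for an absolutely summable filter $(A_t^\star)$. With $\bar A=\sum_tA_t^\star$, the long-run variance $\Sigma=\bar A^{\otimes2}$ belongs to $\mathcal S$.
- **(AH)** $h\to0$ and $T=nh\to\infty$.

The noise of [17] satisfies (A4) for every $\rho$, and the symmetry assumed there is not needed. Stationary ARMA noise also satisfies it for every $\rho$. Fractional ARIMA noise with memory parameter $\mathsf d\in(0,1/4)$ satisfies it with $\rho=1-2\mathsf d$. For a fixed filter and $\rho>1$, summability follows from (A4), so (A6) only asks that $\Sigma\in\mathcal S$. Assumption (A1) requires more regularity than [17] does.

## 3 Main results

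### 3.1 Adaptive estimation

**Noise variances.** We estimate $\Lambda_n$ by extrapolating the variogram to lag zero. With $n'=n-2Np$, let
$$
\hat\Lambda_n=\frac1{2n'p}\sum_{i=1}^{n'}\sum_{k=p+1}^{2p}\sum_{l=1}^N(-1)^{l-1}\binom Nl\,(Y_{i+lk}-Y_i)^{\otimes2}.
$$
For the long-run variance, put $m=\lceil h^{-1/4}\rceil$, $n''=\lfloor n/m\rfloor-1$ and $\bar Y_j=m^{-1}\sum_{i=1}^mY_{jm+i}$. Let $\tilde S_n$ be the point of $\mathcal S$ nearest to
$$\frac m{2n''}\sum_{j=1}^{n''}(\bar Y_j-\bar Y_{j-1})^{\otimes2}.$$

**Block statistics.** A *kernel* is a function $K(u;z,\zeta)$ on $\mathbf R\times\mathbf R^d\times\mathcal Z$, with values in the symmetric $d\times d$ matrices and even in $u$, that has the following property. For $e=0,1,2$ and every derivative $\partial$ in $(z,\zeta)$ of order zero or more, $\partial_u^e\partial K$ is continuous and bounded by $C(1+\|z\|)^C(1+|u|)^{-2}$. A *weight* is a smooth function $G(z,\zeta)\in\mathbf R^d$ all of whose derivatives have polynomial growth in $z$, uniformly in $\zeta$. We usually omit $\zeta$.

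Fix a smooth even function $\chi:\mathbf R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put
$$
K_n(u;z)=\chi(\|z\|/R)\,\chi(u/R)\,K\big((|u|-\eta)_+;z\big),\qquad G_n(z)=\chi(\|z\|/R)\,G(z),
$$
$$
g_i=\min\big\{1,\ (i/p-R-2)_+,\ ((\ell-i)/p-R)_+\big\},
$$
and define
$$
Q_j[K](z)=\frac12\sum_{i,k}g_i\,\nabla Y_{j\ell+i}^\top K_n\Big(\frac{i-k}p;z\Big)\nabla Y_{j\ell+k},\qquad
D_j[G](z)=G_n(z)^\top\sum_ig_i\nabla Y_{j\ell+i}.
$$
Both statistics involve only the $Y_{j\ell+i}$ with $2p\le i\le\ell$.

**Initial estimators.** Let $\tilde\alpha_n\in\Theta_1$ and $\tilde\beta_n\in\Theta_2$ maximise, respectively,
$$
\mathbb L_{1,n}(\alpha)=\sum_j\Big\{Q_j[e^{-u^2}c(z,\alpha)](Z_j)-\frac\Delta4\|c(Z_j,\alpha)\|^2\Big\},
$$
$$
\mathbb L_{2,n}(\beta)=\sum_j\Big\{D_j[b(z,\beta)](Z_j)-\frac\Delta2\|b(Z_j,\beta)\|^2\Big\}.
$$
Put $\tilde\zeta_n=(\tilde\alpha_n,\tilde\beta_n,\tilde S_n)$.

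**Centring.** For a multi-index $\mathbf m\in\mathbf N_0^d$ with $|\mathbf m|\le N$, let $l_1\le\dots\le l_{|\mathbf m|}$ list each coordinate $l$ exactly $\mathbf m_l$ times. Set
$$
H_{j,\mathbf m}(z)=\frac1{\mathbf m!}\prod_{k=1}^{|\mathbf m|}\big(V_{j,k}^{l_k}-z^{l_k}\big),\qquad H_{j,\mathbf 0}=1 .
$$
For a block statistic $F_j(z)$, let $\bar F(x,z,\theta)$ be its expectation when there is no noise, the parameter is $\theta$ and $X_{j\Delta}=x$. This is a known function of the model (1), and it does not depend on $j$.

For $F=Q[K]$ or $F=D[G]$, define $\varphi_{\mathbf m}(z,\theta)$ by the linear system
$$
\partial_x^{\mathbf m'}\Big\{\bar F(x,z,\theta)-\sum_{|\mathbf m|\le N}\varphi_{\mathbf m}(z,\theta)\bar H_{\mathbf m}(x,z,\theta)\Big\}\Big|_{x=z}=0,\qquad|\mathbf m'|\le N,\tag{3}
$$
when $\|z\|\le R$, and put $\varphi_{\mathbf m}=0$ otherwise. By Lemma 6.1.2 the solution is unique for large $n$. Let
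$$
\psi_j[F](z,\theta)=F_j(z)-\sum_{|\mathbf m|\le N}\varphi_{\mathbf m}(z,\theta)H_{j,\mathbf m}(z).
$$

**Final estimators.** For $\zeta=(\alpha',\beta',S)$, write $f(\omega)=c(z,\alpha')+\omega^2S$ and
$$
K^l(u;z,\zeta)=\frac1{2\pi}\int_{\mathbf R}e^{\mathrm i\omega u}f(\omega)^{-1}\partial_{\alpha^l}c(z,\alpha')f(\omega)^{-1}d\omega,\qquad
G^l(z,\zeta)=c(z,\alpha')^{-1}\partial_{\beta^l}b(z,\beta').
$$
Let $\Psi_n=(\Psi_{1,n},\Psi_{2,n})$ have the components
$$
\Psi_{1,n}^l(\theta,\zeta)=\sum_j\psi_j[Q[K^l]](Z_j,\theta),\quad l\le m_1,\qquad
\Psi_{2,n}^l(\theta,\zeta)=\sum_j\psi_j[D[G^l]](Z_j,\theta),\quad l\le m_2 .
$$
We define $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ as a zero of $\Psi_n(\cdot,\tilde\zeta_n)$ nearest to $(\tilde\alpha_n,\tilde\beta_n)$. If there is no zero, we keep the initial estimator. The exponent $\rho$ and the set $\mathcal S$ are the only information about the noise that the procedure uses.

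With $c$, $b$ and their derivatives evaluated at $\theta^\star$, define
$$
\Gamma_1(S)^{l,l'}=\nu\Big(\frac1{4\pi}\int_{\mathbf R}\operatorname{tr}\big\{(c+\omega^2S)^{-1}\partial_{\alpha^l}c\,(c+\omega^2S)^{-1}\partial_{\alpha^{l'}}c\big\}d\omega\Big),
$$
$$
\Gamma_2^{l,l'}=\nu\big((\partial_{\beta^l}b)^\top c^{-1}\partial_{\beta^{l'}}b\big).
$$
Both matrices are positive definite by (A5). The matrix $\Gamma_2$ is the Fisher information per unit time of a continuous record of $X$. For $d=1$, $\Gamma_1(S)=\nu\big((\partial_\alpha c)^{\otimes2}/(8c^{3/2}S^{1/2})\big)$.

**Theorem 3.1.1.** *Under (A1)–(A5), (AH) and $nh^{2\rho+1}\to0$,*
$$
\sqrt T(\hat\beta_n-\beta_n)\xrightarrow{\mathcal L}N(0,\Gamma_2^{-1}),\qquad \hat\alpha_n-\alpha_n=O_P(r_n).
$$

**Theorem 3.1.2.** *Under (A1)–(A4), (AH) and $nh^{4\rho/3}\to0$,*
$$
\hat\Lambda_n=\frac1n\sum_{i=1}^n\varepsilon_i^{\otimes2}+o_P(n^{-1/2}).\tag{4}
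$$

Let $\varepsilon^\star$ be the noise with filter $(A_t^\star)$, and put
$$W=\sum_{i\in\mathbf Z}\operatorname{Cov}\big(\operatorname{vech}(\varepsilon_0^\star)^{\otimes2},\operatorname{vech}(\varepsilon_i^\star)^{\otimes2}\big).$$

**Theorem 3.1.3.** *Under (A1)–(A6), (AH) and $nh^{\rho-1/2}\to0$,*
$$
\begin{bmatrix}\sqrt n\,\operatorname{vech}(\hat\Lambda_n-\Lambda_n)\\ (n\sqrt h)^{1/2}(\hat\alpha_n-\alpha_n)\\ \sqrt T(\hat\beta_n-\beta_n)\end{bmatrix}
\xrightarrow{\mathcal L}N\Big(0,\ \operatorname{diag}\big\{W,\ \Gamma_1(\Sigma)^{-1},\ \Gamma_2^{-1}\big\}\Big).
$$

**Corollary 3.1.4.** *Assume (A1)–(A5) and (AH), with $\varepsilon_i=\Lambda^{1/2}\xi_i$ and $\Lambda\in\mathcal S$. If $nh^k\to0$ for some $k$, then Theorem 3.1.3 applies with $\rho=k+1/2$. The matrices $W$ and $\Gamma_1(\Lambda)^{-1}$ are strictly smaller, in the positive definite order, than the corresponding variances in [17, Theorem 3.1.3] with $\tau=2$.*

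The other values of the tuning parameter $\tau$ in [17] give a slower rate for $\alpha$.

### 3.2 Necessity of the sampling conditions

Consider the scalar model
$$
dX_t=-\beta X_t\,dt+\sqrt\alpha\,dw_t,\qquad X_0\sim N\big(0,\alpha/(2\beta)\big),\qquad\Theta=[\tfrac12,2]^2,\quad\theta^\star=(1,1).\tag{5}
$$
Let $\xi_i\sim N(0,I_2)$, fix $L>1$, and let $1\in\mathcal S$. Call a sequence of parameters and filters *admissible* if $\theta_n\to\theta^\star$ and (A4) holds with this $L$. Every admissible sequence satisfies (A1)–(A5). The *white filter* is the one that gives $\varepsilon_i=\xi_i^1$.

**Theorem 3.2.1.** *Assume (AH) in the model (5).*

1. *If $nh^{2\rho+1}\not\to0$, there is no estimator $\check\beta_n$ such that $\sqrt T(\check\beta_n-\beta_n)$ converges to the same law along all admissible sequences.*
2. *If $nh^{4\rho/3}\not\to0$, no estimator satisfies (4) along all admissible sequences.*
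3. *If $nh^{\rho-1/2}\not\to0$, there is no estimator $\check\alpha_n$ such that $(n\sqrt h)^{1/2}(\check\alpha_n-\alpha_n)$ converges to the same normal law along all admissible sequences that satisfy (A6) with the white filter as limit.*

**Theorem 3.2.2.** *Assume (AH) and $nh^{2\rho+1}\to0$ in the model (5). There are $c_1>0$ and two admissible sequences such that every estimator $\check\alpha_n$ satisfies*
$$
\liminf_{n\to\infty}\ \max\,P\big(|\check\alpha_n-\alpha_n|\ge c_1r_n\big)\ge\tfrac14,
$$
*where the maximum is over the two sequences.*

## 4 Example

Take the Ornstein–Uhlenbeck equation in (5) with i.i.d. Gaussian noise of variance $\Lambda$. At the same rates, the asymptotic variances are as follows.

| | $\Lambda$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| [17, 18], $\tau=2$ | $3\Lambda^2$ | $\frac94(\alpha^2+4\alpha\Lambda+12\Lambda^2)$ | $2\beta$ |
| Theorem 3.1.3 | $2\Lambda^2$ | $8\alpha^{3/2}\Lambda^{1/2}$ | $2\beta$ |

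For $\alpha=\Lambda=1$, the variance for $\alpha$ falls from $38.25$ to $8$.

Now let the noise be dependent and take $h=n^{-0.7}$, the design of the simulations in [17]. The drift estimator is efficient for every $\rho>1/2$. Condition $(\mathrm B_\Lambda)$ holds exactly when $\rho>15/14$, and $(\mathrm B_\alpha)$ exactly when $\rho>27/14$. For $\rho=1$ the optimal error for $\alpha$ is of order $n^{-0.26}$, compared with $n^{-0.325}$ for i.i.d. noise.

## 5 Conclusion

Joint asymptotic normality does not require independent noise or a model for its dependence. It requires a relation between the sampling step and the memory of the noise, and this relation differs for the three parameters.

The results have the following limits. A valid exponent $\rho>1/2$ must be known. The functions $\bar F$ and $\bar H_{\mathbf m}$ are explicit for Ornstein–Uhlenbeck processes, but in general they must be computed numerically. The tuning was chosen for the proofs, and finite-sample behaviour is not studied. For $\alpha$ we prove that the rate is optimal, but not that the matrix $\Gamma_1(\Sigma)^{-1}$ is optimal. Finally, Section 3.2 does not exclude weaker sampling conditions in particular nonlinear models.

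## 6 Proofs

Throughout Sections 6.1–6.5 we assume (A1)–(A4), (AH) and $(\mathrm B_\beta)$, and $n$ is large. The proofs use some further notation.

**1.** Put $x_j=X_{j\Delta}$, $s_n=\sqrt{\Delta\delta}$ and $\varpi_i=(1+|i|/p)^{-2}$. The definitions give
$$
k_ns_n^2\sim T\delta=(Tr_n)^2,\quad p^{-\rho}=\kappa\delta r_n,\quad(\eta p)^{-\rho}=\kappa^{1/2}\delta r_n,\quad\frac{\Delta^2}\delta\to0,\quad\frac{R\delta}\Delta\to0.\tag{6}
$$

**2.** $\mathcal F_t$ is generated by $X_0$, by $w$ up to time $t$, and by *all* the innovations. Thus $w$ is an $(\mathcal F_t)$-Wiener process and the noise is $\mathcal F_0$-measurable.

**3.** In Sections 6.2 and 6.3 we use only that the scalar innovations $\xi_t^l$ are independent, centred and independent of $(X_0,w)$, with fixed bounds on their moments. There $\|\cdot\|_k$ denotes the supremum of the $L^k$ norm over all arrays of innovations with these properties.

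**4.** A smooth random field $\Phi(z,\zeta)$, possibly depending on $n$ and on time indices, is $\mathcal O(u_n)$ if
$$\|\partial\Phi(z,\zeta)\|_k\le Cu_n(1+\|z\|)^C$$
for every $k$ and every derivative $\partial$ of order zero or more. The constant may depend on $k$ and $\partial$. An additional argument $x$ is treated like $z$, and $\theta$ like $\zeta$. We write $\mathrm o(u_n)$ for $\mathcal O(u_n')$ with $u_n'/u_n\to0$.

Two rules are used repeatedly. First, the inequalities of Burkholder and Minkowski give $\|\sum y_i\|_k^2\le C\sum\|y_i\|_k^2$ for martingale differences and $k\ge2$. A sum of $m$ martingale differences of order $\mathcal O(u)$ is therefore $\mathcal O(\sqrt m\,u)$.

Second, let $\Phi=\mathcal O(u)$, and let $Z,Z'=\mathcal O(1)$ be random vectors with $Z-Z'=\mathcal O(u')$. Whatever their dependence on $\Phi$,
$$
\Phi(Z,\zeta)=\mathcal O(u),\qquad\Phi(Z,\zeta)-\Phi(Z',\zeta)=\mathcal O(uu'),\qquad\big\|\sup_\zeta|\Phi(Z,\zeta)|\big\|_k\le Cu.\tag{7}
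$$
To see this, apply Sobolev's inequality on $\mathbf R^d\times\mathcal Z$, with a large exponent $k$, to $(1+\|z\|^2)^{-m}\partial\Phi$ with $m$ large. The supremum of this field then has $L^k$ norm at most $Cu$. Hölder's inequality and the mean value theorem give (7).

### 6.1 Ergodicity and evaluations of expectation

Let $P_t^\theta$ and $\mathcal L_\theta$ be the semigroup and the generator of (1). Under (A1), the solution started at $x$ is $L^k$-differentiable to every order in $(x,\theta)$. The moments of its derivatives grow polynomially in $x$, uniformly on bounded time intervals [14, Section 2.8]. Hence, for deterministic $\phi=\mathcal O(u)$ and bounded $t$,
$$
P_t^\theta\phi=\mathcal O(u),\qquad P_t^\theta\phi-\phi=\int_0^tP_s^\theta\mathcal L_\theta\phi\,ds=\mathcal O(tu).\tag{8}
$$

**Lemma 6.1.1.** *The measure $\nu$ has all moments. Let $\phi(z,\zeta,\theta)=\mathcal O(1)$ be deterministic and independent of $n$, and let $Z_j'-x_j=\mathrm o(1)$. Then $k_n^{-1}\sum_j\phi(Z_j',\zeta,\theta)\to\nu(\phi(\cdot,\zeta,\theta))$ in probability, uniformly in $(\zeta,\theta)$.*

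*Proof.* Let $\nu_n$ be the normalised occupation measure of $X$ on $[0,T]$. By (A3), the laws of the $\nu_n$ are tight. For bounded Lipschitz $v$ and $s>0$,
$$
\nu_n(P_s^{\theta_n}v-v)=\frac1T\int_0^T\{P_s^{\theta_n}v(X_t)-v(X_{t+s})\}\,dt+O(1/T).
$$
This tends to zero in $L^2$, because the integrands are bounded and are orthogonal at lags greater than $s$. Also
$$|P_s^{\theta_n}v-P_s^{\theta^\star}v|(x)\le C\|\theta_n-\theta^\star\|(1+\|x\|)^C.$$
Taking a countable determining family of pairs $(s,v)$, we find that every limit in law of $\nu_n$ is almost surely invariant for $\theta^\star$. It therefore equals $\nu$.

By (A3), $\nu$ has all moments and the convergence extends to continuous functions of polynomial growth. Replacing $X_t$ by $Z_j'$ for $t\in[j\Delta,(j+1)\Delta]$ costs $o(1)$ in $L^1$. Uniformity follows from compactness and the bounds on $\partial_{(\zeta,\theta)}\phi$. ∎

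For $F=Q[K]$ put $\phi_F(x,z,\theta)=\frac12\operatorname{tr}\{K(0;z)c(x,\alpha)\}$. For $F=D[G]$ put $\phi_F(x,z,\theta)=G(z)^\top b(x,\beta)$. Let $\Delta'=h\sum_ig_i$, so that $\Delta'/\Delta\to1$.

**Lemma 6.1.2.** *The system (3) has a unique solution, and*
$$
\varphi_{\mathbf m}(z,\theta)=\Delta'\chi(\|z\|/R)\,\partial_x^{\mathbf m}\phi_F(x,z,\theta)|_{x=z}+\mathcal O(\Delta^2).\tag{9}
$$
*The function $\bar\psi=\bar F-\sum\varphi_{\mathbf m}\bar H_{\mathbf m}$ satisfies*
$$
\bar\psi(x,z,\theta)=\sum_{|\mathbf m|=N+1}(x-z)^{\mathbf m}\,\mathcal O(\Delta).\tag{10}
$$

*Proof.* Apply (8) to $y\mapsto y-x$, $y\mapsto(y-x)^{\otimes2}$ and $y\mapsto(y-x)\phi(y)$, where $\phi=\mathcal O(u)$. This gives
$$
\mathbf E_x[X_h-x]=hb+\mathcal O(h^2),\quad\mathbf E_x[(X_h-x)^{\otimes2}]=hc+\mathcal O(h^2),\quad\mathbf E_x[(X_h-x)\phi(X_h)]=\mathcal O(hu).
$$
Write $\nabla X_i=X_{ih}-X_{(i-1)h}$. For distinct $i,k\le\ell$, the Markov property and (8) yield
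$$
\mathbf E_x\nabla X_i=hb(x,\beta)+\mathcal O(h\Delta),\quad\mathbf E_x\nabla X_i^{\otimes2}=hc(x,\alpha)+\mathcal O(h\Delta),\quad\mathbf E_x\nabla X_i\nabla X_k^\top=\mathcal O(h^2).
$$
Since $\sum_i\varpi_i\le Cp$, the terms of $\bar Q$ with $i\ne k$ sum to $\mathcal O(\ell ph^2)=\mathcal O(\Delta\delta)$. For both statistics, therefore,
$$\bar F=\Delta'\chi(\|z\|/R)\phi_F+\mathcal O(\Delta^2).$$

The statistic $H_{j,\mathbf m}$ is an average of products of at most $N$ factors, taken at times within $2N\delta$ of $j\Delta$. Using (8) once for each factor gives
$$\bar H_{\mathbf m}=(x-z)^{\mathbf m}/\mathbf m!+\mathcal O(\delta).$$
The matrix of (3) is thus $I+\mathcal O(\delta)$. Since $\delta R^C\to0$, it is invertible for $\|z\|\le R+1$, with inverse $I+\mathcal O(\delta)$. As $\bar F=0$ for $\|z\|\ge R$, the coefficients $\varphi_{\mathbf m}$ are smooth and (9) holds.

Finally, $\bar\psi=\mathcal O(\Delta)$, and its $x$-derivatives of order at most $N$ vanish at $x=z$. Taylor's formula with integral remainder gives (10). ∎

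### 6.2 Characteristics of the noise and of local means

Let $F$ be a function of $X$ and $\varepsilon_0,\dots,\varepsilon_n$ that is $C^1$ in the noise and has all moments. We say that $F$ has *influence* $\lambda=(\lambda_i)$ if $\|\partial F/\partial\varepsilon_i\|_k\le C(k)\lambda_i$ for all $i$ and $k$. Define the seminorm $[\,\cdot\,]$ by
$$
[\lambda]^2=\sum_{i,i'}\lambda_i\lambda_{i'}\gamma(i-i')=\sum_{l,t}\Big(\sum_i\lambda_i\|A_{i-t}^{\cdot,l}\|\Big)^2 .
$$
The next lemma uses the coupling argument of Wu [24].

**Lemma 6.2.1.** *If $F$ has influence $\lambda$, then for $k\ge2$*
$$
\|F-\mathbf E[F|X]\|_k\le C[\lambda],\tag{11}
$$
$$
\|\mathbf E[\varepsilon_iF|X]\|_k\le C\sum_{i'}\lambda_{i'}\gamma(i-i').\tag{12}
$$

*Proof.* Let $F^{t,l}$ be obtained from $F$ by replacing $\xi_t^l$ with an independent copy. Interpolate linearly between the two values. Every intermediate array of innovations is independent and centred, and obeys the same moment bounds. Differentiating along the interpolation and using Hölder's inequality gives
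$$
\|F-F^{t,l}\|_k\le C\sum_i\lambda_i\|A_{i-t}^{\cdot,l}\|.
$$
Enumerate the pairs $(t,l)$, and reveal first $X$ and then the innovations one at a time. The martingale difference of $F$ at step $(t,l)$ is a conditional expectation of $F-F^{t,l}$. Burkholder's inequality gives (11).

For (12), use $\mathbf E[\xi_t^lF|X]=\mathbf E[\xi_t^l(F-F^{t,l})|X]$, multiply by $A_{i-t}^{\cdot,l}$ and sum over $(t,l)$. ∎

A *window* is a sequence that equals $1/m$ on $m\ge q$ consecutive indices and vanishes elsewhere. A *comb* is a sum over $j\le k_n$ of a bounded number of windows supported in $I_{j-1}\cup I_j$.

**Lemma 6.2.2.**

- *(a) The indicator $\lambda$ of $m\le n+1$ consecutive indices has $[\lambda]^2\le Cmp\delta$.*
- *(b) A window has $[\lambda]^2\le C\min\{\delta,h^{1/4}\}$.*
- *(c) A comb has $[\lambda]^2\le Ck_n\delta$.*

*Proof.* Let $\sigma_m=\sum_{i=1}^mi^{-\rho}$. The indicator in (a) has $[\lambda]^2\le2Lm\sigma_m$, and $\sigma_m/m$ is decreasing. So (a) and (b) follow from
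$$
\sigma_n\le Cp\delta,\qquad\sigma_q/q\le C\min\{\delta,h^{1/4}\}.
$$
For $\rho>1$ these hold because $\sigma_m$ is bounded and $p\ge q\ge h^{-1/2}$. For $\frac12<\rho\le1$ we have $\sigma_m\le m^{1-\rho}(1+\log m)$. Since $nh\ge1$, the definition of $p$ gives
$$
p\delta\ge n^{(3-2\rho)/(2\rho+3)},\qquad\delta\ge h^{2\rho/(2\rho+3)} .
$$
The required bounds follow because each of the inequalities
$$\frac{3-2\rho}{2\rho+3}>1-\rho,\qquad\frac\rho2>\frac{2\rho}{2\rho+3},\qquad\frac\rho2>\frac14$$
is equivalent to $\rho>\frac12$.

In (c), pairs of windows with $|j-j'|\le2$ contribute at most $Ck_n\delta$, by (b) and the Cauchy–Schwarz inequality. The other pairs contribute at most
$$Ck_n\sum_{j\le k_n}(j\ell)^{-\rho}\le Ck_n\sigma_n/\ell\le Ck_n\delta.\qquad∎$$

Increments of $X$ over a time $t\le1$ are $\mathcal O(\sqrt t)$. Together with (11) and part (b), this gives
$$
Z_j-x_j=\mathcal O(h^{1/8}),\qquad V_{j,k}-x_j=\mathcal O(\sqrt\delta).\tag{13}
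$$
Splitting a sum into windows of length $p$ also gives
$$
\sum_kv_k\varepsilon_k=\mathcal O(\sqrt\delta)\quad\text{for deterministic }v_k=\mathcal O(\varpi_{i-k}/p).\tag{14}
$$

### 6.3 Expansion of the estimating functions

For $i\in I_j$ let $U_i=a(x_j,\alpha_n)(w_{ih}-w_{(i-1)h})$. Define
$$
\Pi_{ik}=\tfrac12g_iK_n\big((i-k)/p;z\big),\qquad\mathcal B_j(y,y';z)=\sum_{i,k}y_{j\ell+i}^\top\Pi_{ik}\,y'_{j\ell+k},
$$
so that $Q_j[K](z)=\mathcal B_j(\nabla Y,\nabla Y;z)$. Put $\mathcal Q_j=\mathcal B_j(U+\nabla\varepsilon,U+\nabla\varepsilon;x_j)$ and
$$
M_{1,n}[K]=\sum_j\big(\mathcal Q_j-\mathbf E[\mathcal Q_j|x_j]\big),\qquad M_{2,n}[G]=\sum_jG(x_j)^\top\sum_{i\in I_j}U_i .
$$

**Proposition 6.3.1.** *As fields in $\zeta$, $M_{1,n}[K]=\mathcal O(\sqrt{T\delta})$ and $M_{2,n}[G]=\mathcal O(\sqrt T)$. Moreover,*
$$
\sum_j\psi_j[Q[K]](Z_j,\theta_n)=M_{1,n}[K]+\mathcal O(\kappa^{1/2}\sqrt{T\delta})+\mathrm o(\sqrt{T\delta}),\tag{15}
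$$
$$
\sum_j\psi_j[D[G]](Z_j,\theta_n)=M_{2,n}[G]+\mathrm o(\sqrt T).\tag{16}
$$

*Proof.* Every quantity is linear in $K$ or $G$, and a $\zeta$-derivative of a kernel or weight is again a kernel or weight. It therefore suffices to bound moments at fixed $\zeta$. Within a block we omit the offset $j\ell$ from indices. Steps 1–4 concern $\psi_j(z)=\psi_j[Q[K]](z,\theta_n)$.

**Step 1: summation by parts.** Since $\partial_uK(0)=0$, the function $K_n$ is $C^1$ in $u$ with a Lipschitz derivative. It obeys the bounds of a kernel uniformly in $n$, almost everywhere in the case of the second derivative. Also $|g_{i+1}-g_i|\le1/p$. Hence $\Pi_{ik}=\mathcal O(\varpi_{i-k})$, its first differences are $\mathcal O(\varpi_{i-k}/p)$, and
$$
\mu_{ik}:=\Pi_{ik}-\Pi_{i+1,k}-\Pi_{i,k+1}+\Pi_{i+1,k+1}=\mathcal O(\varpi_{i-k}/p^2).
$$
Because $K_n$ is constant on $[-\eta,\eta]$,
$$
\mu_{ik}=0\quad\text{unless}\quad1+|i-k|>\eta p\ \text{ and }\ 2p\le i,k\le\ell.\tag{17}
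$$
Summation by parts gives, for any sequence $y$,
$$
\mathcal B_j(\nabla\varepsilon,\nabla\varepsilon)=\sum_{i,k}\varepsilon_i^\top\mu_{ik}\varepsilon_k=:\mathcal E_j(z),\qquad
\mathcal B_j(y,\nabla\varepsilon)+\mathcal B_j(\nabla\varepsilon,y)=\sum_{i=1}^\ell y_i^\top e_i(z).
$$
Here $e_i$ is a linear form in $\varepsilon_{2p},\dots,\varepsilon_\ell$ with coefficients $\mathcal O(\varpi_{i-k}/p)$. By (14), $e_i=\mathcal O(\sqrt\delta)$.

**Step 2: the martingale part.** Write $\nabla X_i=U_i+U_i'+U_i''$. Here $U_i''=\mathcal O(h)$ is the drift integral, and $U_i'=\mathcal O(\sqrt{h\Delta})$ is the stochastic integral of $a(X_t,\alpha_n)-a(x_j,\alpha_n)$.

Let $y$ and $y'$ be martingale differences of orders $u$ and $u'$. The diagonal part of $\mathcal B_j(y,y')$ is $\mathcal O(\ell uu')$. Its off-diagonal part is $\mathcal O(\sqrt{\ell p}\,uu')$, by two applications of Burkholder's inequality. Moreover $\sum_k\Pi_{ik}y_k$ and $\sum_i\Pi_{ik}y_i$ are $\mathcal O(\sqrt p\,u)$. Consequently
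$$
\mathcal B_j(\nabla X,\nabla X)-\mathcal B_j(U,U)=\mathcal O(\Delta^{3/2}+\Delta\sqrt\delta+\Delta\delta),\qquad\sum_i(U_i'+U_i'')^\top e_i=\mathcal O(\Delta\sqrt\delta).
$$
The second bound uses the $\mathcal F_0$-measurability of $e_i$.

In $\sum\varphi_{\mathbf m}H_{j,\mathbf m}$, replace every value of $X$ by $x_j$. The result is $\mathcal F_{j\Delta}$-measurable, and by (9) the error is $\mathcal O(\Delta\sqrt\delta)$. All these errors are $\mathrm o(s_n)$ by (6). Therefore
$$
\psi_j(z)-\mathbf E[\psi_j(z)|\mathcal F_{j\Delta}]=\mathsf m_j(z)+\mathrm o(s_n),
$$
where
$$
\mathsf m_j(z)=\mathcal B_j(U,U)-\mathbf E[\mathcal B_j(U,U)|x_j]+\sum_iU_i^\top e_i=\mathcal O(s_n).
$$
The variable $Z_j$ is $\mathcal F_{j\Delta}$-measurable, and $\mathsf m_j(Z_j)-\mathsf m_j(x_j)=\mathcal O(s_nh^{1/8})$ by (7) and (13). Summing martingale differences over $j$ gives
$$
\sum_j\{\psi_j(Z_j)-\mathbf E[\psi_j(Z_j)|\mathcal F_{j\Delta}]\}=\sum_j\mathsf m_j(x_j)+\mathrm o(\sqrt{T\delta}),\qquad\sum_j\mathsf m_j(x_j)=\mathcal O(\sqrt{T\delta}).\tag{18}
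$$

**Step 3: the mean of the predictable part.** Expanding in the noise, we obtain
$$
\mathbf E[\psi_j(z)|\mathcal F_{j\Delta}]=\bar\psi(x_j,z,\theta_n)+\mathcal E_j(z)+\mathcal E_j'(z)+\mathcal E_j''(z).
$$
The last two terms have the following form, with coefficients that are functions of $(x_j,z)$.

- $\mathcal E_j'=\sum_i\mathbf E[\nabla X_i|x_j]^\top e_i$ is a linear form in $\varepsilon_{2p},\dots,\varepsilon_\ell$ with coefficients $\mathcal O(h)$.
- $\mathcal E_j''$ is a sum of boundedly many terms. Each is a coefficient $\mathcal O(\Delta)$ times a nonempty product of components of noise means, taken over distinct windows of the $V_{j,k}$.

By (10), (13) and $(N+1)/8\ge\rho+\frac12$,
$$
\sum_j\bar\psi(x_j,Z_j,\theta_n)=\mathcal O(Th^{\rho+1/2})=\mathrm o(Tn^{-1/2})=\mathrm o(\sqrt{T\delta}).\tag{19}
$$

The variable $\mu_{ik}(Z_j)\varepsilon_k$ has an influence of total mass $C\varpi_{i-k}/p^2$, supported on $k$ and on the window of $Z_j$. By (17), every index $i'$ in this support satisfies $1+|i-i'|>\eta p$. Now (12) and (6) give
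$$
\mathbf E[\mathcal E_j(Z_j)|X]=\mathcal O\big(\ell p^{-1}(\eta p)^{-\rho}\big)=\mathcal O(\kappa^{1/2}\Delta r_n).
$$
The same bound holds for $\mathbf E\,\mathcal E_j(z)$.

In each term of $\mathcal E_j'(Z_j)$ or $\mathcal E_j''(Z_j)$, single out one noise factor. The rest of the term involves only indices at distance at least $p$ from that factor. So (12) bounds the conditional means of $\mathcal E_j'(Z_j)$ and $\mathcal E_j''(Z_j)$ by $\mathcal O(\Delta p^{-\rho})$. Using (6) again,
$$
\sum_j\mathbf E[(\mathcal E_j+\mathcal E_j'+\mathcal E_j'')(Z_j)|X]=\mathcal O(\kappa^{1/2}\sqrt{T\delta}).\tag{20}
$$

**Step 4: the fluctuation of the predictable part.** By (14), $\partial\mathcal E_j/\partial\varepsilon_i=\mathcal O(\sqrt\delta/p)$ on the block. From (11) and Lemma 6.2.2(a) we obtain $\mathcal E_j-\mathbf E\,\mathcal E_j=\mathcal O(s_n)$ and
$$
\sum_j\{\mathcal E_j(x_j)-\mathbf E[\mathcal E_j(x_j)|X]\}=\mathcal O(\sqrt{T\delta}).\tag{21}
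$$
In particular $\mathcal E_j$, $\mathcal E_j'$ and $\mathcal E_j''$ are all $\mathcal O(\Delta)$. Consider
$$
\mathcal R=\sum_j\{(\mathcal E_j+\mathcal E_j'+\mathcal E_j'')(Z_j)-\mathcal E_j(x_j)\}.
$$
We compute its influence using (7). With $Z_j$ held fixed, differentiation of $\mathcal E_j(Z_j)-\mathcal E_j(x_j)+\mathcal E_j'(Z_j)$ contributes the constant $h^{1/8}\sqrt\delta/p+h$. Differentiation through $Z_j$, and through the noise means in $\mathcal E_j''$, contributes $\Delta$ times a comb. Hence
$$
\|\mathcal R-\mathbf E[\mathcal R|X]\|_k^2\le C\Big(\frac{h^{1/4}\delta}{p^2}+h^2\Big)np\delta+C\Delta^2k_n\delta\le CT\delta\,(h^{1/4}+\delta+\Delta).\tag{22}
$$
The sum of $\sum_j\mathsf m_j(x_j)$ and the left side of (21) is $M_{1,n}[K]$. Thus (18)–(22) prove (15) and the bound on $M_{1,n}[K]$.

**Step 5: the linear statistic.** Summation by parts gives
$$
D_j[G](z)=G_n(z)^\top\sum_ig_i\nabla X_i+G_n(z)^\top\sum_i(g_i-g_{i+1})\varepsilon_i .
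$$
The last sum is the difference of two noise means over windows of length $p$. Both windows are at distance at least $p$ from the window of $Z_j$.

Note that $G_n-G=\mathcal O(1/R)$. As in Step 2, the martingale part of $\psi_j[D[G]](Z_j,\theta_n)$ is
$$
G(x_j)^\top\sum_{i\in I_j}U_i+\mathcal O\big(\sqrt{R\delta}+\Delta+(h^{1/8}+R^{-1})\sqrt\Delta\big).
$$
The errors are martingale differences of order $\mathrm o(\sqrt\Delta)$, so their sum is $\mathrm o(\sqrt T)$.

The predictable part consists of $\bar\psi$, which obeys (19), and of terms like those of $\mathcal E_j''$ with coefficients $\mathcal O(1)$. By (12), the sum of the latter terms has conditional mean $\mathcal O(k_np^{-\rho})=\mathrm o(\sqrt T)$. Its influence is a comb, so its fluctuation is $\mathcal O(\sqrt{k_n\delta})=\mathrm o(\sqrt T)$. This proves (16). The bound on $M_{2,n}[G]$ follows from Burkholder's inequality. ∎

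**Corollary 6.3.2.** *For $F=Q[K]$ or $D[G]$, write $\Phi_F(\theta,\zeta)=\int\phi_F(x,x,\theta)\,\nu(dx)$. In probability, uniformly in $(\theta,\zeta)$,*
$$
\frac1T\sum_jF_j(Z_j)\to\Phi_F(\theta^\star,\zeta),\qquad-\frac1T\sum_j\partial_\theta\psi_j[F](Z_j,\theta)\to\partial_\theta\Phi_F(\theta,\zeta).
$$
*For $F=Q[K]$ we also have $\sup_{\theta,\zeta}\|T^{-1}\sum_j\partial_\beta\psi_j[F](Z_j,\theta)\|=O_P(\Delta)$.*

*Proof.* By (13), $H_{j,\mathbf m}(Z_j)=\mathrm o(1)$ for $\mathbf m\ne\mathbf 0$. So (9) gives
$$\sum_{\mathbf m}\varphi_{\mathbf m}(Z_j,\theta)H_{j,\mathbf m}(Z_j)=\Delta\,\phi_F(Z_j,Z_j,\theta)+\mathrm o(\Delta).$$
Both limits follow from Lemma 6.1.1, Proposition 6.3.1 and (7). For $F=Q[K]$ the leading term in (9) does not depend on $\beta$. Hence $\partial_\beta\varphi_{\mathbf m}=\mathcal O(\Delta^2)$, which gives the last assertion. ∎

### 6.4 Asymptotic normality

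We first check that the $K^l$ are kernels. By (A1) and the compactness of $\mathcal S$,
$$\|f(\omega)^{-1}\|\le C(1+\|z\|)^C(1+\omega^2)^{-1}.$$
For $e\le2$, the function $\omega^ef^{-1}(\partial_{\alpha^l}c)f^{-1}$ and all its derivatives in $(\omega,z,\zeta)$ obey a bound of the same form. Two integrations by parts in $\omega$ give the required decay in $u$. The $G^l$ are weights by (A1).

**Proposition 6.4.1.** *Assume also (A6) and $(\mathrm B_\alpha)$, and take $\zeta=(\theta^\star,\Sigma)$. Then*
$$
\Big(\frac1{\sqrt n}\sum_{i=1}^n\operatorname{vech}(\varepsilon_i^{\otimes2}-\Lambda_n),\ \frac{(M_{1,n}[K^l])_l}{\sqrt{T\delta}},\ \frac{(M_{2,n}[G^l])_l}{\sqrt T}\Big)\xrightarrow{\mathcal L}N\big(0,\operatorname{diag}\{W,\Gamma_1(\Sigma),\Gamma_2\}\big).
$$
*The convergence of the last component needs neither (A6) nor $(\mathrm B_\alpha)$.*

*Proof.* Under $(\mathrm B_\alpha)$ we have $p=q$ for large $n$, $p^2h\to1$, $\kappa\to0$ and $\eta\to0$. Put $\mathsf w_i=h^{-1/2}(w_{ih}-w_{(i-1)h})$.

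**Step 1: an inequality.** Let each of $y$ and $y'$ be a component of $\mathsf w$ or of $\xi$. Let $v^j_{ik}$ be functions of $x_j$. Suppose that each pair $(i,k)$ is used by at most two values of $j$, and that any index of $\mathsf w$ used by $j$ lies in $I_j$. Then
$$
\mathbf E\Big|\sum_j\sum_{i,k}v^j_{ik}\big(y_iy_k'-\mathbf E\,y_iy_k'\big)\Big|^2\le C\sum_j\sum_{i,k}\mathbf E|v^j_{ik}|^2 .\tag{23}
$$
Indeed, centred products belonging to different unordered pairs $\{i,k\}$ are orthogonal. If $\mathsf w$ does not occur, condition on $X$. If it does, the inner sums are martingale differences for $(\mathcal F_{j\Delta})$, and we condition the $j$-th one on $x_j$.

**Step 2: the limiting coefficients.** Fix $K=K^l$. The variable $\mathcal Q_j$ is a quadratic form in $(\mathsf w_i,\varepsilon_i)_{i\in I_j}$. We compare its coefficient array with a limiting one:
$$
\mathsf P_{ik}=\begin{bmatrix}h\,a^\top\Pi_{ik}a&\sqrt h\,a^\top(\Pi_{ik}-\Pi_{i,k+1})\\ \sqrt h\,(\Pi_{ik}-\Pi_{i+1,k})a&\mu_{ik}\end{bmatrix},\qquad
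\mathsf P^0_{ik}=\frac h2\begin{bmatrix}a^\top Ka&a^\top K'\\-K'a&-K''\end{bmatrix}\Big(\frac{i-k}p\Big).
$$
Primes denote $u$-derivatives. Everything is evaluated at $x_j$, with $\alpha_n$ in $a$ for $\mathsf P$ and $\alpha^\star$ for $\mathsf P^0$. Both arrays are $\mathcal O(h\varpi_{i-k})$.

Fix $0<u_0<u_1$. By the continuity of $K$, $K'$ and $K''$, we have $h^{-1}(\mathsf P_{ik}-\mathsf P^0_{ik})\to0$ uniformly on the set where
$$\|x_j\|\le u_1,\qquad u_0\le|i-k|/p\le u_1,\qquad g_i=g_{i+1}=1.$$
Only $O(Rp)=o(\ell)$ rows violate the last condition. Let $u_0\to0$ and $u_1\to\infty$, and use the common bound and (A3). Uniformly in $j$,
$$
\mathbf E\sum_{i,k}\|\mathsf P_{ik}-\mathsf P^0_{ik}\|^2=o(h^2\ell p)=o(s_n^2).\tag{24}
$$
Extend $\mathsf P^0$ by zero outside the block. The same argument shows that shifting its two indices by fixed integers changes it by $o(s_n^2)$ in the sense of (24).

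**Step 3: reduction to the innovations.** This is a reduction of the kind used in [21]. Substitute $\varepsilon_i=\sum_tA_t\xi_{i-t}$ in $M_{1,n}[K]$. By (23), the term containing $A_t$ and $A_{t'}$ has $L^2$ norm at most $C\|A_t\|\|A_{t'}\|\sqrt{T\delta}$. The term containing $\mathsf w$ and $A_t$ has norm at most $C\|A_t\|\sqrt{T\delta}$.

For fixed $t$ and $t'$, Step 2 and (23) allow us to replace $\mathsf P$ by $\mathsf P^0$ and to remove the shifts, with error $o(\sqrt{T\delta})$. By (A6), the tails of the sums over $t$ and $t'$ are uniformly small. We may therefore replace $\varepsilon_i$ by $\bar A\xi_i$. The terms with $i=k$ then have variance $O(nh^2)=o(T\delta)$.

Let $\Xi_i=(\mathsf w_i^\top,\xi_i^\top)^\top$ and
$$
\mathbf K^l=\begin{bmatrix}a^\top K^la&a^\top (K^l)'\bar A\\-\bar A^\top (K^l)'a&-\bar A^\top (K^l)''\bar A\end{bmatrix}.
$$
Since $\mathbf K^l(-u)=\mathbf K^l(u)^\top$, we obtain
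$$
M_{1,n}[K^l]=\sum_j\mathsf m^l_{1,j}+o_P(\sqrt{T\delta}),\qquad\mathsf m^l_{1,j}=h\sum_{i,k\in I_j,\ k<i}\Xi_i^\top\mathbf K^l\Big(\frac{i-k}p;x_j\Big)\Xi_k .
$$

For the first component, put $\Omega_i^{t,t'}=\xi_{i-t}\xi_{i-t'}^\top-1_{\{t=t'\}}I$. These are martingale differences in $i$, and $\varepsilon_i^{\otimes2}-\Lambda_n=\sum_{t,t'}A_t\Omega_i^{t,t'}A_{t'}^\top$. Define
$$
\mathsf m_{0,j}=\operatorname{vech}\sum_{t,t'}A_t^\star\Big(\sum_{i:\ i-t,\,i-t'\in I_j}\Omega_i^{t,t'}\Big)(A_{t'}^\star)^\top .
$$
For fixed $t$ and $t'$, the indices $i$ used by $\sum_j\mathsf m_{0,j}$ differ from $\{1,\dots,n\}$ in $O(k_n+\ell)=o(n)$ places. The same summation over $t$ and $t'$ gives
$$
\sum_{i=1}^n\operatorname{vech}(\varepsilon_i^{\otimes2}-\Lambda_n)=\sum_j\mathsf m_{0,j}+o_{L^2}(\sqrt n).
$$
The $\mathsf m_{0,j}$ are i.i.d. Applying this relation to $\varepsilon^\star$ shows that $\ell^{-1}\operatorname{Var}\mathsf m_{0,j}\to W$.

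**Step 4: the central limit theorem.** Let $\mathsf m^l_{2,j}=G^l(x_j)^\top\sum_{i\in I_j}U_i$. The triples $(\mathsf m_{0,j},\mathsf m_{1,j},\mathsf m_{2,j})$ are martingale differences for the filtration generated by $X_0$, $(w_t)_{t\le j\Delta}$ and $(\xi_i)_{i\le j\ell}$. The $L^4$ norms of the three parts are $O(\sqrt\ell)$, $O(s_n)$ and $O(\sqrt\Delta)$, so Lyapunov's condition holds.

The Fourier transform of $\mathbf K^l$ is $B^*f^{-1}(\partial_{\alpha^l}c)f^{-1}B$, where $B=[a,\ \mathrm i\omega\bar A]$ and $BB^*=c+\omega^2\Sigma=f$. A Riemann approximation and Parseval's identity give
$$
\begin{aligned}
s_n^{-2}\,\mathbf E[\mathsf m^l_{1,j}\mathsf m^{l'}_{1,j}|x_j]&=\frac12\int_{\mathbf R}\operatorname{tr}\{\mathbf K^l(\mathbf K^{l'})^\top\}(u;x_j)\,du+o_{L^1}(1)\\
&=\frac1{4\pi}\int_{\mathbf R}\operatorname{tr}\{f^{-1}\partial_{\alpha^l}c\,f^{-1}\partial_{\alpha^{l'}}c\}(x_j)\,d\omega+o_{L^1}(1),
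\end{aligned}
$$
uniformly in $j$. Also
$$\Delta^{-1}\mathbf E[\mathsf m^l_{2,j}\mathsf m^{l'}_{2,j}|x_j]=G^l(x_j)^\top c(x_j,\alpha_n)G^{l'}(x_j).$$
By Lemma 6.1.1, the averages over $j$ converge to $\Gamma_1(\Sigma)^{l,l'}$ and $\Gamma_2^{l,l'}$.

Given $x_j$, the linear form $\mathsf m_{2,j}$ is uncorrelated with $\mathsf m_{0,j}$ and with $\mathsf m_{1,j}$. Each $\Omega_i^{t,t'}$ is correlated with at most one summand of $\mathsf m^l_{1,j}$. Hence
$$\mathbf E[\mathsf m_{0,j}\mathsf m^l_{1,j}|x_j]=\mathcal O(\ell h)=\mathcal O(p^{-1/2}\sqrt\ell\,s_n),$$
which is negligible.

A martingale array that satisfies Lyapunov's condition, and whose conditional covariance converges in probability to a constant matrix, is asymptotically normal with that covariance [10, Chapter 3]. This proves the first claim. The argument for $\mathsf m_{2,j}$ alone uses neither (A6) nor $(\mathrm B_\alpha)$. ∎

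### 6.5 Proofs of results in Section 3.1

*Proof of Theorem 3.1.1.* By Corollary 6.3.2 and Lemma 6.1.1, uniformly in probability,
$$
T^{-1}\mathbb L_{1,n}(\alpha)\to\tfrac14\nu\big(\|c(\cdot,\alpha^\star)\|^2-\|c(\cdot,\alpha)-c(\cdot,\alpha^\star)\|^2\big),
$$
$$
T^{-1}\mathbb L_{2,n}(\beta)\to\tfrac12\nu\big(\|b(\cdot,\beta^\star)\|^2-\|b(\cdot,\beta)-b(\cdot,\beta^\star)\|^2\big).
$$
By (A5) and compactness, $(\tilde\alpha_n,\tilde\beta_n)\to\theta^\star$ in probability.

Corollary 6.3.2 also shows that $-T^{-1}\partial_\theta\Psi_n$ converges uniformly to a continuous function of $(\theta,\zeta)$. At $\theta=\theta^\star$ and $\zeta=(\theta^\star,S)$, this function equals $\operatorname{diag}\{\Gamma_1(S),\Gamma_2\}$, which is positive definite uniformly in $S\in\mathcal S$. So there are a ball centred at $\theta^\star$ and a constant $c_2>0$ with the following property. With probability tending to one, the symmetric part of $-T^{-1}\partial_\theta\Psi_n(\cdot,\tilde\zeta_n)$ is at least $c_2I$ on the ball.

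By Proposition 6.3.1 and (7),
$$
T^{-1}\Psi_{1,n}(\theta_n,\tilde\zeta_n)=O_P(r_n),\qquad T^{-1}\Psi_{2,n}(\theta_n,\tilde\zeta_n)=O_P(T^{-1/2}),
$$
and $r_n=o(T^{-1/2})$. With probability tending to one, $-(\theta-\theta_n)^\top\Psi_n(\theta,\tilde\zeta_n)$ is therefore positive on a small sphere of fixed radius about $\theta_n$. Brouwer's theorem gives a zero inside the sphere. By strong monotonicity, it is the only zero in the ball and lies within $O_P(T^{-1/2})$ of $\theta_n$. Since the initial estimator is consistent, this zero is $\hat\theta_n$ with probability tending to one.

Taylor's formula gives
$$T^{-1}\Psi_n(\theta_n,\tilde\zeta_n)=J_n(\hat\theta_n-\theta_n),\qquad J_n=\operatorname{diag}\{\Gamma_1(\tilde S_n),\Gamma_2\}+o_P(1).$$
The upper right block of $J_n$ is $O_P(\Delta)$ by Corollary 6.3.2, and $\Delta T^{-1/2}=o(r_n)$ by (6). Hence
$$
\hat\alpha_n-\alpha_n=\Gamma_1(\tilde S_n)^{-1}\frac{\Psi_{1,n}(\theta_n,\tilde\zeta_n)}T+o_P(r_n),\qquad
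\hat\beta_n-\beta_n=\Gamma_2^{-1}\frac{\Psi_{2,n}(\theta_n,\tilde\zeta_n)}T+o_P(T^{-1/2}).\tag{25}
$$
This proves the rate for $\hat\alpha_n$.

The function $\Psi_{2,n}$ does not depend on $S$, and $\sup_\zeta\|\partial_\zeta\Psi_{2,n}(\theta_n,\zeta)\|=O_P(\sqrt T)$. We may therefore replace $(\tilde\alpha_n,\tilde\beta_n)$ by $\theta^\star$ in the second relation of (25). Now (16) and Proposition 6.4.1 give the limit law of $\hat\beta_n$. ∎

*Proof of Theorem 3.1.2.* Condition $(\mathrm B_\Lambda)$ gives
$$
p\delta^2\asymp\max\{h^{1/2},(n^3h^{4\rho})^{1/(2\rho+3)}\}\to0 .
$$
In particular $\delta^3\le h$, so $\delta^N\le h^{\rho+1/2}=o(n^{-1/2})$. Substitute (2) in $\hat\Lambda_n$. It suffices to show that each of the following four errors is $O_P(\delta^N+\sqrt{p\delta^2/n})$.

*Signal terms.* For fixed $k$, the variable $\sum_l(-1)^{l-1}\binom Nl(X_{(i+lk)h}-X_{ih})^{\otimes2}$ is $\mathcal O(\delta)$. Up to sign, its conditional mean given $X_{ih}=x$ is the $N$-th finite difference, with step $kh$, of $t\mapsto\mathbf E_x(X_t-x)^{\otimes2}$. By (8) this is $\mathcal O(\delta^N)$. The centred variables are orthogonal at lags of at least $2Np$, so their average has $L^2$ norm $O(\delta\sqrt{p/n})$.

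*Cross terms.* They are centred given $X$ and have influence $\sqrt\delta/n$. By (11) and Lemma 6.2.2(a), their second moment is $O(p\delta^2/n)$.

*Lagged noise products.* These form the symmetric part of $-(n')^{-1}\sum_i\sum_uv_u\varepsilon_i\varepsilon_{i+u}^\top$, where $v_u=O(1/p)$ and $p<u\le2Np$. The mean is $O(p^{-\rho})=O(\delta\sqrt{p/n})$ by (6). By (14) the influence is again $\sqrt\delta/n$.

*Noise squares.* They form a combination of the averages $(n')^{-1}\sum_{i=u+1}^{u+n'}\varepsilon_i^{\otimes2}$ with $0\le u\le2Np$. The coefficients sum to one, and their absolute values have a bounded sum. The difference between such an average and $n^{-1}\sum_{i=1}^n\varepsilon_i^{\otimes2}$ is centred. Its influence is $1/n$ on two intervals of length $O(p)$ and $p/n^2$ elsewhere. Its second moment is therefore at most $C(p^2\delta/n^2+p^3\delta/n^3)$. This is $O(p\delta^2/n)$, because $p/n\le\delta$. ∎

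*Proof of Theorem 3.1.3.* We first show that $\tilde S_n\to\Sigma$. Let bars denote means over the blocks of length $m=\lceil h^{-1/4}\rceil$. Then $\sqrt m(\bar X_j-\bar X_{j-1})=\mathcal O(m\sqrt h)=\mathrm o(1)$. By (A6),
$$
\big\|\sqrt m(\bar\varepsilon_j-\bar A\bar\xi_j)\big\|_{L^2}\le C\sum_t\|A_t-A_t^\star\|+C\sum_t\|A_t^\star\|\min\{1,\sqrt{|t|/m}\}\to0 .
$$
The matrices $\frac m2(\bar\xi_j-\bar\xi_{j-1})^{\otimes2}$ are 1-dependent, with mean $I$ and bounded variance. It follows that $\tilde S_n\to\Sigma$ in probability.

Since $\sup_\zeta\|\partial_\zeta\Psi_{1,n}(\theta_n,\zeta)\|=O_P(\sqrt{T\delta})$, we may replace $\tilde\zeta_n$ by $(\theta^\star,\Sigma)$ in (25). Under $(\mathrm B_\alpha)$ we have $\kappa\to0$ and $r_n\sim(n\sqrt h)^{-1/2}$. The theorem now follows from (4), (15), (16), (25) and Proposition 6.4.1. ∎

*Proof of Corollary 3.1.4.* Independent noise satisfies (A4) for every $\rho$, and it satisfies (A6) with $\Sigma=\Lambda$. So Theorem 3.1.3 applies.

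Here $W=\operatorname{Var}(\operatorname{vech}\varepsilon_0^{\otimes2})$. The matrix $W_1$ of [17] exceeds $W$ by the matrix with entries
$$\tfrac12(\Lambda^{l_1,l_3}\Lambda^{l_2,l_4}+\Lambda^{l_1,l_4}\Lambda^{l_2,l_3}).$$
This is half the covariance matrix of $\operatorname{vech}y^{\otimes2}$ for $y\sim N(0,\Lambda)$, and it is positive definite.

For $\alpha$, put $B_l=\frac34(c+3\Lambda)^{-1}(\partial_{\alpha^l}c)(c+3\Lambda)^{-1}$. The variance in [17] is $\mathsf J^{-1}\mathsf I\,\mathsf J^{-1}$, where
$$
\mathsf J^{l,l'}=\tfrac23\nu(\operatorname{tr}B_l\partial_{\alpha^{l'}}c),\qquad\mathsf I^{l,l'}=\nu\big(\operatorname{tr}\{B_lcB_{l'}c+4B_lcB_{l'}\Lambda+12B_l\Lambda B_{l'}\Lambda\}\big).
$$
With $f=c+\omega^2\Lambda$, consider the inner product
$$\langle M,M'\rangle=\nu\Big(\frac1{4\pi}\int\operatorname{tr}\{MfM'f\}\,d\omega\Big)$$
on symmetric matrix functions of $(x,\omega)$. The functions $M_l=f^{-1}(\partial_{\alpha^l}c)f^{-1}$ have Gram matrix $\Gamma_1(\Lambda)$.

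Let $\mathsf k$ be the convolution of $(1-|u|)_+$ with itself, and put $M_l'=2\hat{\mathsf k}(\omega)B_l$. Direct integration gives
$$\mathsf k(0)=\tfrac23,\qquad\int\mathsf k^2=\tfrac{151}{315},\qquad\int(\mathsf k')^2=\tfrac23,\qquad\int(\mathsf k'')^2=\tfrac83.$$
Hence $\langle M_l',M_{l'}\rangle=\mathsf J^{l,l'}$. By Parseval's identity, the Gram matrix $\mathsf I'$ of the $M_l'$ has the form of $\mathsf I$, with the coefficients $(1,4,12)$ replaced by $(\frac{302}{315},\frac83,\frac{16}3)$.

The three matrices multiplied by these coefficients are nonnegative definite, and the first is positive definite by (A5). So $\mathsf I>\mathsf I'$. Nonnegativity of the joint Gram matrix gives $\mathsf I'\ge\mathsf J\,\Gamma_1(\Lambda)^{-1}\mathsf J$, and the claim follows. ∎

### 6.6 Proofs of results in Section 3.2

Let $P_0$ be the law of the data in (5) with $\theta=(1,1)$ and the white filter. For $0<\epsilon<\frac12$ and $1\le\lambda\le1/h$, let $P_{\epsilon,\lambda}$ be their law when
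$$\theta=(1-\epsilon,1),\qquad\varepsilon_i=\xi_i^1+O_{ih}.$$
Here $O$ is an independent stationary Ornstein–Uhlenbeck process with mean reversion rate $\lambda$ and variance $v=\epsilon/(2\lambda)$. We write $\mathrm{KL}$ for relative entropy.

**Lemma 6.6.1.** *There is $c_0=c_0(\rho,L)>0$ such that this noise satisfies (A4) whenever $v\le c_0(\lambda h)^\rho$. Its filter is within $2\sqrt{v/(\lambda h)}$ of the white filter in $\ell^1$. For all $\epsilon$ and $\lambda$ as above,*
$$
\mathrm{KL}(P_{\epsilon,\lambda}\|P_0)\le\epsilon^2+T\lambda\epsilon^2/4 .\tag{26}
$$

*Proof.* With $\phi=e^{-\lambda h}$, the sequence $O_{ih}$ is the linear process with filter $\sqrt{v(1-\phi^2)}\,\phi^t$, $t\ge0$, driven by the second component of $\xi$. This gives the $\ell^1$ bound and
$$\gamma(j)=1_{\{j=0\}}+ve^{-\lambda h|j|}.$$
Since $(1+|j|)^\rho e^{-\lambda h|j|}\le C(\lambda h)^{-\rho}$ and $L>1$, the first claim follows.

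Put $\mu^2=(1-\epsilon)\lambda^2+\epsilon$ with $\mu>0$, so that $0\le\lambda-\mu\le\epsilon\lambda$. Up to the factor $2\pi$, the spectral density of $X+O$ is
$$
\frac{1-\epsilon}{\omega^2+1}+\frac\epsilon{\omega^2+\lambda^2}=\frac{\omega^2+\mu^2}{(\omega^2+1)(\omega^2+\lambda^2)} .
$$
Thus $X+O$ has the law of the first component of the stationary solution of
$$
d\tilde X_t=\{-\tilde X_t+(\mu-\lambda)\tilde O_t\}\,dt+d\tilde w_t,\qquad d\tilde O_t=-\lambda\tilde O_t\,dt+d\tilde w_t ,
$$
where both equations are driven by the same Wiener process.

Compare $\tilde X$ on $[0,T]$ with the process (5) at $\theta=(1,1)$. The ratio of the initial variances lies in $[1-\epsilon,1]$, so the initial laws contribute at most $\epsilon^2$ to the relative entropy. By Girsanov's theorem and Jensen's inequality, the additional drift contributes at most
$$
\frac12(\lambda-\mu)^2\int_0^T\mathbf E\,\tilde O_t^2\,dt\le T\lambda\epsilon^2/4 .
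$$
Under both laws, the data are obtained by sampling the path and adding independent standard normal variables. This cannot increase relative entropy. ∎

*Proof of Theorem 3.2.1.* In each part we work along a subsequence on which the relevant product of $n$ and a power of $h$ is bounded away from zero. Off the subsequence we take the alternative to be $P_0$.

**Part 1.** Up to the factor $2\pi$, the sampled process (5) has spectral density
$$
\frac\alpha{2\beta}\,\frac{\sinh\beta h}{\cosh\beta h-\cos\omega}.
$$
Take $\beta_n=1+\epsilon$ and $\alpha_n=\beta_n\sinh h/\sinh\beta_nh$, with $\epsilon>0$ small. The density at $(1,1)$ minus the density at $\theta_n$ equals
$$
\frac{\sinh h}2\,\frac{\cosh\beta_nh-\cosh h}{(\cosh h-\cos\omega)(\cosh\beta_nh-\cos\omega)} .
$$
This is the spectral density of a Gaussian AR(2) sequence. Add an independent sequence with this density to the white noise. The data under $\theta_n$ then have exactly the law $P_0$.

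The filter of the AR(2) sequence is a convolution of two positive geometric sequences. Its contribution to $\gamma(j)$ therefore equals its autocovariance, which is
$$
\frac12e^{-h|j|}-\frac{\sinh h}{2\sinh\beta_nh}e^{-\beta_nh|j|}\le C\epsilon\,e^{-h|j|/2}.
$$
So (A4) holds if $\epsilon h^{-\rho}$ is small enough. Since $Th^{2\rho}$ is bounded below, we may take $\epsilon=t/\sqrt T$ with a small fixed $t>0$. A common limit law would then be invariant under translation by $t$, which is impossible.

For the other two parts we use the following consequence of data processing and lower semicontinuity. If a statistic converges in law to $\pi_0$ under $P_0$ and to $\pi_1$ under $P_{\epsilon,\lambda}$, then
$$
\mathrm{KL}(\pi_1\|\pi_0)\le\liminf\mathrm{KL}(P_{\epsilon,\lambda}\|P_0).\tag{27}
$$

**Part 2.** Take $\lambda=h^{-1/3}/2$ and $v=t/\sqrt n$, so that $\epsilon=2\lambda v\to0$. Since $nh^{4\rho/3}$ is bounded below, Lemma 6.6.1 shows that the sequence is admissible for a small fixed $t>0$. The bound (26) tends to $t^2/8$.

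Under $P_0$, the variable $n^{-1/2}\sum(\varepsilon_i^2-1)$ converges to $N(0,2)$. Under $P_{\epsilon,\lambda}$ it converges to $N(t,2)$. Indeed, $n^{-1/2}\sum\xi_i^1O_{ih}$ has variance $v\to0$, while $n^{-1/2}\sum O_{ih}^2$ has mean $t$ and variance $O(1/(T\lambda))$.

If an estimator $\check\Lambda_n$ satisfied (4), the statistic $\sqrt n(\check\Lambda_n-1)$ would have these two limits. Then (27) would give $t^2/4\le t^2/8$, a contradiction.

**Part 3.** Suppose that the common normal limit has variance $V$. Fix $u>0$ with $uV<2$, and take
$$\lambda=uh^{-1/2},\qquad\epsilon=t(n\sqrt h)^{-1/2}.$$
The condition $v\le c_0(\lambda h)^\rho$ becomes $t\le2c_0u^{\rho+1}(nh^{\rho-1/2})^{1/2}$, which holds for a small fixed $t>0$. Also $v/(\lambda h)=\epsilon/(2u^2)\to0$, so (A6) holds with the white filter as limit.

The bound (26) tends to $ut^2/4$. The limits of $(n\sqrt h)^{1/2}(\check\alpha_n-1)$ under the two laws differ by a translation by $t$. Hence (27) gives $t^2/(2V)\le ut^2/4$, where the left side is infinite if $V=0$. This contradicts $uV<2$. ∎

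*Proof of Theorem 3.2.2.* Take $\lambda=1/\delta$ and $\epsilon=tr_n$. Then $\lambda h=1/p$, $v=t\delta r_n/2$, and (26) gives
$$\mathrm{KL}(P_{\epsilon,\lambda}\|P_0)\le t^2/4+o(1).$$

If $p>q$, then $\kappa\ge2^{-\rho-3/2}$. By (6), $v=tp^{-\rho}/(2\kappa)$, which is at most $c_0p^{-\rho}$ for small $t$. In this case let $P_1=P_{\epsilon,\lambda}$.

If $p=q$, let $P_1$ be the law with $\theta=(1-\epsilon,1)$ and the white filter. Let $\mathsf C$ be the covariance matrix of $(O_{ih})_{i=0}^n$. Comparing the two noise laws gives
$$
\mathrm{KL}(P_{\epsilon,\lambda}\|P_1)\le\tfrac12\{\operatorname{tr}\mathsf C-\log\det(I+\mathsf C)\}\le\tfrac14\|\mathsf C\|^2\le Cnpv^2\le Ct^2(p^2h)^2\le Ct^2 .
$$

The sequence $P_1$ defined by these two cases is admissible. By Pinsker's inequality and the triangle inequality, its total variation distance from $P_0$ is at most $\frac12$ for small $t$ and large $n$. The two values of $\alpha$ differ by $tr_n$, so the events $\{|\check\alpha_n-\alpha|<tr_n/2\}$ for these two values are disjoint. The two error probabilities therefore sum to at least $\frac12$. This proves the theorem with $c_1=t/2$. ∎
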